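# On the Sharp Approximation Rate of Looped Transformers: Joint Dependence on Loops and Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped Transformers replace parameters by repeated computation, but the known bounds on their approximation error are informative only when the number of loops $r$ is exponential in the sequence length $N$. We determine how the error depends on $r$ and $N$ together. A single softmax block, whose size and weights depend only on the token dimension $d$, approximates every continuous permutation-equivariant map $f$ on $[0,1]^{d\times N}$ with uniform error at most
$$C\,\omega_f(\delta\sqrt{Nd}),\qquad \delta=\big(N(r^{1/N}-1)\big)^{-1/d}.$$
Here $\omega_f$ is the ordinary modulus of continuity and $C$ is an absolute constant. This improves the theorem of Xu and Sato (2025) in exponent, norm and network size, and removes its additional error terms. For Lipschitz targets, the number of loops needed for a given relative accuracy stays bounded as $N\to\infty$. Lower bounds match up to an absolute constant for hardmax networks, for softmax networks with bounded weights and states, and, when $r\le e^{Nd}$, for softmax networks with arbitrary weights.

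## 1 Introduction

A Looped Transformer applies one block many times (Dehghani et al., 2019; Giannou et al., 2023). Its parameter count is independent of both the number of loops and the sequence length. These two quantities are therefore the natural variables for an approximation rate.

Xu and Sato (2025, Theorem 3.6) gave the first such rate. For a continuous permutation-equivariant $f$, they construct a network $\tilde f$ with two heads, embedding dimension $17d+9$ and feed-forward width $49d+25$ such that
$$
\begin{aligned}
\|\tilde f-f\|_{L^p}\le{}&(Nd)^{1/p}\big(\omega_f^{\rm tok}(\delta_0\sqrt d)+\omega_f^{\rm cont}(\delta_0\sqrt{Nd})\big)+\omega_f(\delta_0\sqrt{Nd})\\
&+O(N^{2/p}\delta_0^{d/p})+O\big((dN/(M\delta_0))^{1/p}\big).
\end{aligned}\tag{1}
$$
Here $\delta_0=((r-N)/2)^{-1/((N+1)d+1)}$, $M$ bounds the weights, and $\omega_f^{\rm tok},\omega_f^{\rm cont}$ are a token and a contextual modulus of continuity.

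For looped ReLU networks on a cube of fixed dimension, the optimal rate is now known (Zhang et al., 2023; Liang and Chen, 2026; Huang et al., 2026). Applied to a flattened sequence, these results reach resolution $r^{-1/(Nd)}$ with a network whose size grows with $N$. Like (1), they need exponentially many loops in $N$ to reach any fixed small accuracy. We show that a Looped Transformer does not.

The contributions of this paper are the following.

- We replace (1) by the single term $C\omega_f(\delta\sqrt{Nd})$, in the uniform norm, where $\delta\asymp r^{-1/(Nd)}\min\{N,\ln r\}^{-1/d}$. The block is smaller, has bounded weights, and is the same for all targets and lengths.
- We prove lower bounds that match this rate in $r$, $N$ and $d$ simultaneously.
- We show that one network can serve all lengths at once, at the optimal resolution $(\ln r)^{-1/d}$.

## 2 Background

This section fixes the model and compares our setting with earlier work.

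**Notations.** The columns $x_1,\dots,x_N$ of $X\in\mathbb R^{d\times N}$ are its tokens, and $D=Nd$. Matrix norms are entrywise, and $p\in[1,\infty)$. We write $\sigma(t)=\max\{t,0\}$ and
$$\chi(t)=\min\{1,\sigma(t)\}=\sigma(1-\sigma(1-t)).$$
The letters $C,c$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

### 2.1 Transformer Architecture

We use the model of Xu and Sato (2025), without normalization or positional encoding. A block on $\mathbb R^{d'\times N}$ is $\mathrm{TF}=(\mathrm{id}+\mathrm{FF})\circ(\mathrm{id}+\mathrm{Attn})$, where
$$
\mathrm{Attn}(X)=\sum_{i=1}^hW_O^iW_V^iX\,\mathrm{softmax}\big[(W_K^iX)^\top W_Q^iX\big],\qquad \mathrm{FF}(x)=W_2\,\sigma(W_1x+b_1)+b_2 .
$$
Softmax acts on columns, and FF acts on each token. The head size is the number of rows of $W_V^i,W_K^i,W_Q^i$, and the width is the number of rows of $W_1$. A *hardmax* network replaces softmax by the uniform distribution on the largest scores.

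### 2.2 Looped Transformer

A Looped Transformer with $r$ loops is $\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1$, where $\mathcal L_1,\mathcal L_2$ are token-wise affine maps. Its *hidden states* are the matrices $\mathrm{TF}^{\circ t}\circ\mathcal L_1(X)$ for $0\le t\le r$. Arithmetic is exact.

### 2.3 Theoretical Analysis on Expressive Power

**Table 1.** Resolution reached with $r$ loops on $[0,1]^{d\times N}$, up to constants. The ReLU results are applied in dimension $Nd$.

| Paper | Model | Size independent of $N$ | Resolution | Same weights for all $r$ |
|---|---|---|---|---|
| Zhang et al. (2023) | ReLU | no | $r^{-1/(Nd)}$ | no |
| Xu and Sato (2025) | Transformer | yes | $r^{-1/((N+1)d+1)}$ | no |
| Liang and Chen (2026) | ReLU | no | $r^{-1/(Nd)}$ | no |
| Huang et al. (2026) | ReLU | no | $r^{-1/(Nd)}$ | yes |
| This paper | Transformer | yes | $r^{-1/(Nd)}\min\{N,\ln r\}^{-1/d}$ | yes |

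**Universality of Transformers.** Yun et al. (2020) proved universality at a fixed length. Furuya et al. (2024) proved it uniformly over all lengths, without a rate. Levin and Chandrasekaran (2026) bound the error over all lengths in terms of the error up to a fixed length.

**Approximation rates under symmetry.** Siegel et al. (2026) show that untied equivariant architectures attain the same exponent as ordinary ReLU networks when $N$ is fixed. It is known that symmetry reduces covering numbers by a factorial (Sannai et al., 2021; Chaimanowong and Zhu, 2025), and that Wasserstein spaces have covering numbers exponential in a power of the resolution (Kloeckner, 2012). Our rate interpolates between these two counts and realizes them with a block of fixed size.

**Weight-tied networks.** Abadie et al. (2026) approximate a continuous univariate function by running one fixed recurrent network for longer. Liang and Chen (2026) determine the trade-off between stored modules and loops, and Tian and Shen (2026) study looped estimators statistically.

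The construction closest to ours is that of Huang et al. (2026). Their ReLU recurrence reads a program from one bias, executes it on a rotating register array, and is accurate at every step. We use this design and add an instruction that averages over tokens. The new part of our upper bound is the programs, which exploit symmetry with a memory independent of $N$.

## 3 Approximation Rate Analysis

Sections 3.1 and 3.2 define the quantities in the rate. Section 3.3 states the results, and Section 3.4 outlines the construction.

### 3.1 Preliminaries

**Definition 3.1.** The class $\mathcal F_{\rm PE}$ consists of the continuous maps $f:[0,1]^{d\times N}\to\mathbb R^{d\times N}$ with $f(X\Pi)=f(X)\Pi$ for every permutation matrix $\Pi$. The modulus of continuity of $f$ is
$$\omega_f(t)=\sup\{\|f(X)-f(X')\|_p:\|X-X'\|_2\le t\}.$$

Subdividing a segment gives
$$\omega_f(\alpha t)\le\lceil\alpha\rceil\,\omega_f(t)\qquad(\alpha>0).\tag{2}$$

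### 3.2 Definition of the Resolution

**Definition 3.2.** Let $T_N(\lambda)=(1+\lambda^d/N)^N$. For $r\ge2$, the *resolution* is
$$\delta(r,N)=\big(N(r^{1/N}-1)\big)^{-1/d},$$
so that $T_N(1/\delta(r,N))=r$.

The quantity $T_N(\lambda)$ increases with $N$ to $T_\infty(\lambda)=e^{\lambda^d}$. Hence $\delta(r,N)\le(\ln r)^{-1/d}$. Since $1-e^{-t}$ lies between $\frac12\min\{1,t\}$ and $\min\{1,t\}$,
$$1\le\frac{\delta(r,N)}{r^{-1/(Nd)}\min\{N,\ln r\}^{-1/d}}\le2.\tag{3}$$
For $\alpha,\lambda\ge1$, Bernoulli's inequality gives
$$\frac{T_N(\alpha\lambda)}{T_N(\lambda)}\ge1+(\alpha^d-1)\frac{N\lambda^d}{N+\lambda^d}\ge\frac{1+\alpha^d}{2}.\tag{4}$$
The outer inequality also holds for $N=\infty$.

### 3.3 Main Result

**Theorem 3.3.** *For every $d$ there is a softmax block $\mathrm{TF}$ with embedding dimension $4d+22$, one head of size $1$, width $4d+43$, and weights in $\frac12\mathbb Z\cap[-16,16]$, with the following property. For all $N$, $p$ and $f\in\mathcal F_{\rm PE}$, there are token-wise affine maps $\mathcal L_1,\mathcal L_2$ such that, for every $r\ge2$,*
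$$\sup_{X\in[0,1]^{d\times N}}\big\|\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1(X)-f(X)\big\|_p\le C\,\omega_f\big(\delta(r,N)\sqrt{Nd}\big).$$
*The map $\mathcal L_1$ is fixed except for one bias $\theta\in[0,1]$, of which the first $r$ loops use only $4r$ bits. The map $\mathcal L_2$ is a coordinate projection followed by a scaling and a shift. All hidden states have entries of magnitude at most $13N$.*

The cube has measure one, so the same bound holds in $L^p$. By (2) and (3), it implies (1) up to an absolute constant.

**Corollary 3.4 (Loops for a given accuracy).** *Suppose that $N^{-1/p}\omega_f(t\sqrt{Nd})\le t$ for all $t$, and let $0<\varepsilon\le1$. The uniform error, divided by $N^{1/p}$, is at most $\varepsilon$ as soon as*
$$r\ge\big(1+(C/\varepsilon)^d/N\big)^N.$$
*In particular, $\exp((C/\varepsilon)^d)$ loops suffice at every length.*

On this class, (1) requires at least $\varepsilon^{-(N+1)d-1}$ loops, and the ReLU bounds require $(c/\varepsilon)^{Nd}$. Theorem 3.3 has two further consequences.

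- The modulus $\omega_f$ alone controls the error. The two extra moduli in (1) are at most $\omega_f$, but they enter with a factor $(Nd)^{1/p}$. Neither this factor nor the two additive terms is forced by weight tying.
- Repeated tokens and cell boundaries need no exceptional set, and the weights need not grow with the accuracy.

We next show that the rate cannot be improved. A *concave modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$. We fix its scale by $\omega(\sqrt{Nd})=N^{1/p}$ and set
$$\mathcal F_\omega=\{f\in\mathcal F_{\rm PE}:\omega_f\le\omega,\ \|f(0)\|_\infty\le1\}.$$

**Theorem 3.5.** *Fix $r\ge2$ and any looped architecture with $P$ parameters, including those of $\mathcal L_1,\mathcal L_2$. Consider one of the following classes, with the stated value of $R$:*

- *(a) softmax networks whose weights and hidden states are bounded by $M\ge2$, with $R=Pr\log_2(PM)$;*
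- *(b) hardmax networks with arbitrary real weights, with $R=P^2r$;*
- *(c) softmax networks with arbitrary real weights, with $R=P^4r^2$.*

*For every concave modulus $\omega$ there is $f\in\mathcal F_\omega$ such that every network $\tilde f$ in the class satisfies*
$$\sup_X\|\tilde f(X)-f(X)\|_p\ge c\,\omega\big(\delta(R,N)\sqrt{Nd}\big).$$
*The same statement holds for the $L^p$ error, with $c$ replaced by a constant depending only on $N$ and $d$.*

**Corollary 3.6 (Sharp rate).** *Take the architecture of Theorem 3.3 and $r\ge3$. Then*
$$\sup_{f\in\mathcal F_\omega}\ \inf_{\tilde f}\ \sup_X\|\tilde f(X)-f(X)\|_p\asymp\omega\big(\delta(r,N)\sqrt{Nd}\big)$$
*in class (a) with $M=16N$, in class (b), and, if $r\le e^{Nd}$, in class (c).*

### 3.4 Proof Sketch

The network computes approximations $g_1,g_2,\dots$ in succession. The approximation $g_j$ has resolution $1/m$, where $m=2^j$. The task is to compute it with $T_N(Cm)$ operations and $O(d)$ registers per token. Appendix A gives the full proof.

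**Step 1. Interpreter.** With zero keys and queries, softmax attention is exactly the average over tokens. One block can then execute any program made of additions, halvings, ReLUs and averages.

**Step 2. Fine resolutions.** When $m^d\ge N$, we follow Xu and Sato (2025) in forming a contextual ID from sorted token IDs. The table lookup visits only the IDs that can occur, which saves a factorial. A clipped average over shifted grids handles the cell boundaries.

**Step 3. Coarse resolutions.** When $m^d\le N$, even an exact histogram contains too much information. Along a Hilbert curve, a soft histogram becomes a monotone function, and these functions have a net of size $e^{O(m^d)}$. The program selects nearby reference sequences from this net and transports their outputs to the input tokens. Birkhoff's theorem bounds the error by $\omega_f$ with no factor depending on $N$.

**Deriving the rate.** The costs $T_N(C2^j)$ grow geometrically. After $r$ loops, the last completed stage therefore has $2^{-j}=O(\delta(r,N))$.

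## 4 From Fixed to Arbitrary Length

In Theorem 3.3 the block is independent of $N$, but the bias $\theta$ is not. We now remove this dependence.

### 4.1 Motivation

If every token is repeated $k$ times, a Transformer repeats every output $k$ times. A target for all lengths must share this property. Call a family $f=(f_N)_{N\ge1}$ of continuous equivariant maps *consistent* if
$$f_{kN}([X,\dots,X])=[f_N(X),\dots,f_N(X)]$$
for all $k,N,X$. Examples are the maps $f_N(X)_{:,n}=F(x_n,\mu_X)$ with $F$ continuous, where $\mu_X$ is the empirical measure of the tokens. Define
$$\bar\omega_f(t)=\sup_NN^{-1/p}\omega_{f_N}(t\sqrt N).$$

### 4.2 A Length-Independent Rate

**Theorem 4.1.** *Let $f$ be consistent with $\bar\omega_f$ finite, and let $\mathrm{TF}$ be the block of Theorem 3.3. There are $\mathcal L_1,\mathcal L_2$ such that, for every $r\ge2$,*
$$\sup_N\sup_XN^{-1/p}\big\|\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1(X)-f_N(X)\big\|_p\le C\,\bar\omega_f\big(\sqrt d\,(\ln r)^{-1/d}\big).$$
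*Conversely, fix $r\ge2$, a softmax architecture with $P$ parameters, and a concave modulus $\omega_0$ with $\omega_0(\sqrt d)=1$. There is a consistent $f$ with $\bar\omega_f\le\omega_0$ for which the left side is at least $c\,\omega_0(\sqrt d\,(\ln(Pr))^{-1/d})$, for every choice of real weights.*

Appendix C contains the proof.

## 5 Conclusion

A Looped Transformer of fixed size reaches resolution $(N(r^{1/N}-1))^{-1/d}$ after $r$ loops. The rate is polynomial in $r$ for short sequences and becomes independent of the length once $N\ge\ln r$.

Two cases remain open. For softmax networks with unrestricted weights and $r\gg e^{Nd}$, our bounds leave a gap between $\delta(r,N)$ and $\delta(r^2,N)$. It comes from the quadratic VC bound for exponential gates, an obstacle also noted by Jiao et al. (2025). In $L^p$, we prove optimality only for fixed $N$ and $d$. All our results concern representation in exact arithmetic, and we make no claim about training.

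## A Proofs for Theorem 3.3

**Normalization.** Write $\|Y\|_*=N^{-1/p}\|Y\|_p$ for $Y\in\mathbb R^{d\times N}$. Then
$$\|Y\|_\infty\le N\|Y\|_*,\qquad \|Y\|_*\le d\|Y\|_\infty,\qquad \frac1N\sum_n|Y_{i,n}|\le\|Y\|_*.\tag{5}$$
Put $\epsilon_j=N^{-1/p}\omega_f(2^{-j}\sqrt D)$. By equivariance, all columns of $f(0)$ are equal, so $\mathcal L_2$ can supply $f(0)$ as a shift. If $\epsilon_0=0$, then $f$ is constant and we are done. Otherwise replace $f$ by $(f-f(0))/\epsilon_0$ and let $\mathcal L_2$ undo this change. By (2), we may thus assume
$$f(0)=0,\qquad\|f(X)\|_*\le\epsilon_0=1,\qquad\epsilon_j\le\epsilon_{j-1}\le2\epsilon_j,\qquad\epsilon_j\ge2^{-j}.\tag{6}$$

**Programs.** Each token has $d$ read-only registers holding its coordinates, a read-only register holding $1$, result registers $u_1,\dots,u_d$, and eleven scratch registers. A *program* is a finite list of operations, executed by all tokens in parallel. Each operation overwrites a register with one of
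$$0,\quad y,\quad y+y',\quad -y,\quad y/2,\quad\sigma(y),\quad\bar y,$$
where $y,y'$ are registers and $\bar y$ is the average of $y$ over the tokens. The *cost* of a program is its length.

We write programs using assignments
$$y\leftarrow\ell_1+\beta\,\psi(\ell_2).$$
Here $\psi$ is $\sigma$, $\chi$ or the average, the $\ell_i$ are affine forms in at most three registers, and all coefficients have the form $k2^{-l}$ with integers $k$ and $l\ge0$. Binary Horner evaluation performs an assignment with two scratch registers. Its cost is $O(\log(2+|k|)+l)$ for the longest coefficient, regardless of the register contents. Maxima, minima and absolute values take $O(1)$ assignments. Nine scratch registers remain as *working registers*.

### A.1 Proof of Theorem 3.3

The proof combines three lemmas, which are proved in Sections A.2–A.4.

**Lemma A.1 (Interpreter).** *There is a block with the dimensions and weights stated in Theorem 3.3 that has the following property. Let $T_1\ge2$ and $T_{j+1}\ge\frac32T_j$. Run programs of costs at most $T_1,T_2,\dots$ in succession, starting from $u=0$. Let $g_j(X)$ be the content of $u$ after program $j$, put $g_0=0$, and suppose that $\|g_j(X)\|_\infty\le T_j$ for all inputs under consideration.*

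*Then there is an embedding $\mathcal L_1$, fixed except for one bias $\theta$, such that after every loop, $d$ designated rows of the state equal a convex combination of $g_i(X)$ and $g_{i+1}(X)$ for some $i$. We can take $i\ge j$ once $r\ge Cd^3T_j$. All other entries stay in $[-1,1]$. The bias depends only on the programs and the $T_j$, and $r$ loops use only its first $4r$ bits.*

In the next two lemmas, $j\ge1$ and $m=2^j$.

**Lemma A.2 (Fine stage).** *Let $m^d\ge N$, and suppose that $u$ holds $g_{j-1}(X)$ with $\|g_{j-1}(X)-f(X)\|_*\le12\epsilon_{j-1}$ for all $X$. A program of cost at most $((Cm)^d/N)^N$ replaces it by $g_j(X)$ with $\|g_j(X)-f(X)\|_*\le3\epsilon_j$ for all $X$.*

**Lemma A.3 (Coarse stage).** *For every $N$, a program of cost at most $e^{Cm^d}$ writes to $u$ a matrix $g_j(X)$ with $\|g_j(X)-f(X)\|_*\le12\epsilon_j$ and $\|g_j(X)\|_\infty\le e^{Cm^d}$ for all $X$.*

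*Proof of Theorem 3.3.* At stage $j$, use Lemma A.3 if $m^d\le N$ and Lemma A.2 otherwise. By induction from $g_0=0$, we have $\|g_j-f\|_*\le12\epsilon_j$ for all $j\ge0$. By (5) and (6), $\|g_j\|_\infty\le13N$.

Set $T_j=T_N(C_02^j)$ for a large absolute constant $C_0$. In a coarse stage, monotonicity in $N$ gives $T_j\ge(1+C_0^d)^{m^d}$. In a fine stage, $T_j\ge((C_0m)^d/N)^N\ge C_0^D$. In both cases $T_j$ bounds the cost and the entries of $g_j$.

By (4), $T_{j+1}\ge\frac32T_j$, and $Cd^3T_j\le T_N(C_12^j)$ for an absolute constant $C_1$. Lemma A.1 therefore gives an output within $12\epsilon_j$ of $f(X)$ in the norm $\|\cdot\|_*$ whenever $r\ge T_N(C_12^j)$. The output is within $12\epsilon_0$ for every $r$.

Let $\delta=\delta(r,N)$. Choose the largest $j\ge1$ with $C_12^j\le1/\delta$, or $j=0$ if there is none. In either case $2^{-j}\le2C_1\delta$. By (2), the error is at most $12\lceil2C_1\rceil N^{-1/p}\omega_f(\delta\sqrt D)$. Undoing the normalization proves the theorem. ∎

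### A.2 Step 1. The Interpreter

The program is stored in a Cantor expansion, as in Siegelmann and Sontag (1995). The rotating registers follow Huang et al. (2026).

*Proof of Lemma A.1.* The state of a token consists of:

- a ring $c_1,\dots,c_J$ with $J=3d+12$;
- an accumulator $a$, a buffer $b$, and the program $\theta$;
- instruction indicators $\iota_1,\dots,\iota_7$;
- an output $o\in\mathbb R^d$.

This is $4d+22$ coordinates. The ring holds the $2d+12$ program registers and $d$ further consecutive registers $v_1,\dots,v_d$. The embedding writes the token, the constant $1$ and $\theta$, and sets everything else to zero.

**Instructions.** A loop executes one of the instructions below. It then rotates the ring, moving $c_{i+1}$ to position $i$ and $c_1$ to position $J$.

| Code | Effect | Code | Effect |
|---|---|---|---|
| 0 | none | 4 | $a\leftarrow a/2$ |
| 1 | $a\leftarrow a+c_1$ | 5 | $a\leftarrow\sigma(a)$ |
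| 2 | $(c_1,a)\leftarrow(a,0)$ | 6 | $a\leftarrow\bar a$ |
| 3 | $a\leftarrow-a$ | 7 | $o\leftarrow o+(c_1,\dots,c_d)$ |

Encode a sequence of codes $e_1,e_2,\dots$ as $\theta=\sum_{t\ge1}2e_t16^{-t}$. Then $16\theta=2e_1+\theta'$, where $\theta'\in[0,1]$ encodes the remaining codes. Hence
$$t_k:=\sigma(16\theta-2k+1)-\sigma(16\theta-2k)=\mathbf 1[e_1\ge k],\qquad k=1,\dots,7.$$
Put $t_8=0$.

**The block.** Set $W_K=W_Q=0$, let $W_V$ read $a$, and let $W_O$ write to $b$. Each loop starts with $b=0$, so attention sets $b=\bar a$. The feed-forward layer adds the increments
$$
\begin{aligned}
\Delta a&=\iota_1c_1-\iota_2a-2\iota_3a-\tfrac12\iota_4a+\sigma(\iota_5-1-a)+\iota_6b-\iota_6a,\\
\Delta c_i&=c_{i+1}-c_i\quad(i<J),\qquad\Delta c_J=c_1-c_J+\iota_2a-\iota_2c_1,\\
\Delta o_i&=\iota_7c_i,\qquad\Delta b=-b,\\
\Delta\iota_k&=t_k-t_{k+1}-\iota_k,\qquad\Delta\theta=15\theta-2\textstyle\sum_kt_k.
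\end{aligned}
$$
For $\iota\in\{0,1\}$ and $|y|\le1$, we have $\iota y=\sigma(y+2\iota-1)-\iota$ and $y=\sigma(y+1)-1$. The layer therefore needs $d+7$ units for products, $J+9$ for linear terms, $14$ for the $t_k$, and one for instruction 5. The total is $4d+43$, and all weights lie in $\frac12\mathbb Z\cap[-16,16]$.

As long as $a$ and the $c_i$ stay in $[-1,1]$, loop $t$ decodes $e_t$ and executes $e_{t-1}$, with $e_0=0$. Truncating $\theta$ after $4r$ bits does not change the output of the first $r$ loops.

**Executing operations.** A program operation takes $O(d)$ loops. Starting from $a=0$, wait for each operand to reach position 1 and add it. Apply the unary instruction, if any. Then wait for the destination and store.

To keep values bounded, halve all $J$ registers before every program operation. This takes $O(d^2)$ loops and ensures that the result lies in $[-1,1]$. All operations are positively homogeneous, because the constant $1$ is itself a register. After $t$ program operations, the ring thus holds exactly $2^{-t}$ times the intended values.

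**Updating the output.** Before program $j$, copy $u$ to $v$. After it, set $v\leftarrow2^{-k}(u-v)$, where $2^k$ is the least power of two that is at least $2T_j$. Counting these as program operations, the number executed so far is $t=O(dT_j)$, by geometric growth.

The intended value of $v$ has entries in $[-1,1]$. Double the stored registers $v_i$ a total of $t$ times, without halving the ring, so that they hold this value. Execute instruction 7 a total of $2^k$ times, each time with $v$ in positions $1,\dots,d$. Then clear $v$.

The output moves along the segment from $g_{j-1}(X)$ to $g_j(X)$ and is otherwise unchanged. Stage $j$ takes $O(d^3T_j)$ loops, and so do the first $j$ stages together. ∎

### A.3 Step 2. Fine Resolutions

Shifted grids are a standard remedy for cell boundaries (Lu et al., 2021; Liang and Chen, 2026). We replace their median by a clipped average, which needs only one accumulating register. As in Huang et al. (2026), concavity of the logarithm controls the total length of the coefficients.

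*Proof of Lemma A.2.* Let $K=(m+1)^d$, and let $S$ be the least power of two that is at least $76D^2$. We update one output coordinate $i$ at a time. For each $i$, we perform the following three computations for every shift $s\in\{0,\dots,S-1\}$.

**Token IDs.** Define
$$q_s(x)=\sum_{k=1}^m\chi\big(S(mx-k)+s+1\big),\qquad x\in[0,1].$$
This equals $\lfloor mx+s/S\rfloor$ unless $Smx+s\in(Sk-1,Sk)$ for some integer $k$. For a given $x$, that happens for at most one $s$. Call $s$ *good* for $X$ if it happens for no entry of $X$. At most $D$ shifts are bad.

For a good shift, $Z=q_s(X)$ has entries in $\{0,\dots,m\}$ and $\|Z/m-X\|_2\le\sqrt D/m$. Read column $n$ of $Z$ in base $m+1$ as the token ID $z_n\in\{0,\dots,K-1\}$. We keep the argument of $\chi$ in a register and decrease it by $S$ for each $k$. Computing $z_n$ then costs $O(dm\log S)$.

**Contextual IDs.** For $1\le k<K$, put $y=\chi(z-k+1)$ and $b_k=N\bar y-y$. At token $n$, the number $b_k$ counts the other tokens whose ID is at least $k$. The $l$-th largest ID among the other tokens is therefore
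$$\sum_{k=1}^{K-1}\chi(b_k-l+1).$$
Let $\kappa_n$ be the base-$K$ integer whose digits are $z_n$ followed by these $N-1$ IDs in decreasing order. Horner's rule computes it at cost $O(1+(N-1)K\log(KN))$, recomputing each $b_k$ when needed.

The possible values of $\kappa_n$ are $0=\kappa^0<\dots<\kappa^{H-1}<K^N$, where
$$H=K\binom{K+N-2}{N-1}\ge\frac{K^N}{N!}.$$
We have $H\ge K$, and $H\ge K^2$ if $N\ge2$. Both ID computations thus cost $O(D^2H)$.

**Function values.** For an integer $0\le\kappa<K^N$, arrange its $D$ digits in base $m+1$ column by column and divide by $m$. This gives a grid point $Y_\kappa$. For a good shift, equivariance gives $f(Z/m)_{:,n}=f(Y_{\kappa_n})_{:,1}$.

Choose a power of two $\eta\in(\epsilon_j/(2d),\epsilon_j/d]$, and put $\nu(\kappa)=\lfloor f(Y_\kappa)_{i,1}/\eta\rfloor$. Then $\nu(0)=0$.

If $m+1$ does not divide $\kappa$, then $\|Y_\kappa-Y_{\kappa-1}\|_2=1/m$, and (5) gives $|\nu(\kappa)-\nu(\kappa-1)|\le3D$. For the remaining values of $\kappa\ge1$, of which there are at most $K^N/m$, the bound $\epsilon_0\le m\epsilon_j$ gives $3Dm$ instead. The total variation of $\nu$ is therefore at most $6DK^N$.

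Let $\Delta_h=\nu(\kappa^h)-\nu(\kappa^{h-1})$. At every possible contextual ID,
$$\nu(\kappa)=\sum_{h=1}^{H-1}\Delta_h\,\chi(\kappa-\kappa^h+1).$$
We keep the argument of $\chi$ in a register and subtract the successive gaps $\kappa^h-\kappa^{h-1}$. The gaps sum to less than $K^N$, and $\sum_h|\Delta_h|\le6DK^N$. By Jensen's inequality, the cost is
$$O\big(H\log(2+6DK^N/H)\big)=O\big(H\log(2+6D\,N!)\big)=O(D^2H).$$

Multiply the result by $\eta$, and call the resulting matrix $\hat f_s(X)$. For a good shift,
$$\|\hat f_s(X)-f(X)\|_*\le d\eta+\epsilon_j\le2\epsilon_j.$$

**Combining the shifts.** Choose a power of two $B\in[26N\epsilon_j,52N\epsilon_j)$. Let $\mathrm{clip}(t)=2B\chi(t/(2B)+1/2)-B$, applied entrywise, and set
$$g_j=\frac1S\sum_{s=0}^{S-1}\Big(g_{j-1}+\mathrm{clip}(\hat f_s-g_{j-1})\Big).$$
For a good shift, $\|\hat f_s-g_{j-1}\|_*\le26\epsilon_j$. By (5), clipping has no effect, and the summand has error at most $2\epsilon_j$. For a bad shift, the summand has error at most $24\epsilon_j+dB\le76D\epsilon_j$. Hence
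$$\|g_j-f\|_*\le2\epsilon_j+\frac DS\cdot76D\epsilon_j\le3\epsilon_j.$$

**Resources.** Six working registers suffice: the sum over shifts, $z$, $\kappa$, $b_k$, the table sum, and a running argument. The total cost is $O(dSD^2H)=O(D^5H)$. Since $N\le K\le(2m)^d$,
$$H\le N\binom{K+N-1}{N}\le N\Big(\frac{2e(2m)^d}{N}\Big)^N.$$
The polynomial factors in $D$ are at most $C^D$, which gives the stated cost. ∎

### A.4 Step 3. Coarse Resolutions

We first give two auxiliary lemmas. The first uses the envelope of McShane (1934).

**Lemma A.4.** *Let $\Lambda\ge2$ be a power of two, and let $F:[0,1]^4\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz in the $1$-norm. With two additional working registers, a program of cost $O(\Lambda^9)$ computes a function $\tilde F$ with $F\le\tilde F\le F+5/\Lambda$.*

*Proof.* Let $\hat F$ be $F$ rounded up to a multiple of $1/\Lambda$. Set
$$\tilde F(t)=\min_z\big(\hat F(z)+\Lambda\|t-z\|_1\big),$$
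where $z$ ranges over the grid of mesh $\Lambda^{-2}$. Every term is at least $F(t)$. The nearest grid point has $\|t-z\|_1\le2\Lambda^{-2}$, so its term is at most $F(t)+5/\Lambda$. There are $O(\Lambda^8)$ terms, each of cost $O(\log\Lambda)$. One register holds the current term, and one holds the running minimum. ∎

**Lemma A.5.** *Let $X,Y\in[0,1]^{d\times N}$. Let $(n,n')$ be a random pair of indices, each uniformly distributed, with $\mathbb E\|x_n-y_{n'}\|_2^2\le\alpha^2d/m^2$. Define $G_{:,l}=\mathbb E[f(Y)_{:,n'}\mid n=l]$. Then $\|G-f(X)\|_*\le(1+\alpha)\epsilon_j$.*

*Proof.* The matrix $Q_{l',l}=N\Pr(n=l,n'=l')$ is doubly stochastic. By Birkhoff's theorem, $Q=\mathbb E\,\Pi$ for a random permutation matrix $\Pi$. Hence
$$G=f(Y)Q=\mathbb Ef(Y\Pi),\qquad\mathbb E\|X-Y\Pi\|_2^2\le\alpha^2D/m^2.$$
By (2) and the Cauchy–Schwarz inequality,
$$\|G-f(X)\|_*\le\mathbb E\Big(1+\frac m{\sqrt D}\|X-Y\Pi\|_2\Big)\epsilon_j\le(1+\alpha)\epsilon_j.\qquad∎$$

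The coupling below is a smoothed form of matching along a Hilbert curve (Bernton et al., 2019). Smoothing makes the transported output a Lipschitz function of the histogram, even when some cells are almost empty.

*Proof of Lemma A.3.* Let $K=m^d$. Order the cubes of side $1/m$ along the Hilbert curve (Butz, 1971), and let $\zeta_1,\dots,\zeta_K$ be their centers. In this order, consecutive cubes share a face, and the successive runs of $2^{di}$ cubes form the dyadic cubes of side $2^i/m$.

For $k\ne l$, take the least $i\ge0$ with $|k-l|\le2^{di}$. The two indices lie in the same run or in consecutive runs, so
$$\|\zeta_k-\zeta_l\|_\infty\le2^{i+1}/m\le4|k-l|^{1/d}/m.\tag{7}$$

**Soft histograms.** Put $\Phi_0=0$ and
$$\Phi_k(x)=\max_{l\le k}\chi(2-m\|x-\zeta_l\|_\infty),\qquad\phi_k=\Phi_k-\Phi_{k-1}.$$
The $\phi_k$ are nonnegative and sum to one on $[0,1]^d$. If $\phi_k(x)>0$, then $\|x-\zeta_k\|_2\le2\sqrt d/m$.

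Let $a_k=\frac1N\sum_n\Phi_k(x_n)$, so that $0=a_0\le\dots\le a_K=1$. For $t\in(a_{k-1},a_k]$, define $k_X(t)=k$ and $\gamma_X(t)=\zeta_k$. Measure the distance between two sequences by
$$E_Y(X)=\frac{m^2}d\int_0^1\|\gamma_X(t)-\gamma_Y(t)\|_2^2\,dt.$$

**Reference sequences.** For each $\varepsilon>0$, the monotone functions from $[0,1]$ to $[0,1]$ can be covered by $e^{C/\varepsilon}$ balls of radius $\varepsilon$ in $L^2$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Choose a maximal family of inputs $Y^1,\dots,Y^H$ whose functions $k_{Y^h}/K$ are more than $1/K$ apart in $L^2$. Then $H\le e^{CK}$.

By maximality, every $X$ has an $h$ with $\|k_X-k_{Y^h}\|_{L^2}\le1$. For this $h$, (7) and Jensen's inequality give
$$E_{Y^h}(X)\le16\int_0^1|k_X-k_{Y^h}|^{2/d}\,dt\le16.\tag{8}$$

**Transporting an output.** Fix a reference $Y$, and put $\tau=1/(Km^2)$. Let $U$ be uniform on $(0,1]$. Let $U'=U+\xi\bmod1$, where $\xi$ is independent of $U$ with density $\tau^{-1}\sigma(1-|t|/\tau)$. Then $U'$ is also uniform.

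Given $(U,U')$, draw $n$ with probability proportional to $\phi_{k_X(U)}(x_n)$. Independently draw $n'$ with probability proportional to $\phi_{k_Y(U')}(y_{n'})$. Then
$$\Pr(n=l,\ k_X(U)=k)=\phi_k(x_l)/N.$$
Thus $n$ is uniform, and so is $n'$ by the same computation.

The function $\gamma_Y$ has at most $K$ jumps on the circle. Therefore $\gamma_Y(U)\ne\gamma_Y(U')$ with probability at most $K\tau=m^{-2}$. Apply Minkowski's inequality along the chain $x_n,\gamma_X(U),\gamma_Y(U),\gamma_Y(U'),y_{n'}$ to obtain
$$\big(\mathbb E\|x_n-y_{n'}\|_2^2\big)^{1/2}\le\big(2+\sqrt{E_Y(X)}+1+2\big)\frac{\sqrt d}m.$$
Let $G_Y(X)$ be the matrix of Lemma A.5 for this coupling. We conclude that
$$E_Y(X)\le25\quad\Longrightarrow\quad\|G_Y(X)-f(X)\|_*\le11\epsilon_j.\tag{9}$$

**Reduction to Lipschitz functions of few variables.** Let $v_Y(t)=\mathbb E[f(Y)_{:,n'}\mid U=t]$. This function does not depend on $X$. It is the circular convolution of the density of $\xi$ with $t\mapsto\mathbb E[f(Y)_{:,n'}\mid U'=t]$.

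Each coordinate of the latter function has $L^1$ norm at most one, by (5) and (6). Hence each coordinate of $v_Y$ is bounded by $\tau^{-1}$ and is $\tau^{-2}$-Lipschitz. Given $n$ and $k_X(U)=k$, the variable $U$ is uniform on $(a_{k-1},a_k]$. It follows that
$$G_Y(X)_{:,n}=\sum_{k=1}^K\phi_k(x_n)\,V_Y(a_{k-1},a_k),\qquad V_Y(a,b)=\int_0^1v_Y((1-t)a+tb)\,dt.$$
Also,
$$E_Y(X)=\sum_{k=1}^K\Psi_{Y,k}(a_{k-1},a_k),\qquad\Psi_{Y,k}(a,b)=\frac{m^2}d\int_a^b\|\zeta_k-\gamma_Y(t)\|_2^2\,dt.$$

Let $\Lambda$ be the least power of two that is at least $5HK^2m^4$. Lemma A.4 applies to each $\Psi_{Y,k}$, and to each coordinate of the map $(w,\phi,a,b)\mapsto w\phi V_Y(a,b)$.

**The program.** For each output coordinate $i$, set $u_i=0$ and $W=0$. For $h=1,\dots,H$, do the following.

1. Sum the approximations of $\Psi_{Y^h,k}(a_{k-1},a_k)$ over $k$. The result $\tilde E_h$ satisfies $E_{Y^h}(X)\le\tilde E_h\le E_{Y^h}(X)+1$.
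2. Set $w_h=\min\{\chi(18-\tilde E_h),\,1-W\}$ and $W\leftarrow W+w_h$.
3. For each $k$, add to $u_i$ the approximation of $w_h\phi_k(x_n)V_{Y^h}(a_{k-1},a_k)_i$.

The weights $w_h$ are nonnegative and are the same for all tokens and coordinates. By (8), they sum to one. If $w_h>0$, then $E_{Y^h}(X)<18$. By (9), the matrix $\sum_hw_hG_{Y^h}(X)$ is within $11\epsilon_j$ of $f(X)$.

The computed matrix $g_j(X)$ differs from this sum in each entry by at most
$$5HK/\Lambda\le1/(Km)\le\epsilon_j/d.$$
By (5), $\|g_j(X)-f(X)\|_*\le12\epsilon_j$. Moreover, $\|g_j(X)\|_\infty\le\tau^{-1}+1$.

**Resources.** We recompute $\phi_k,a_{k-1},a_k$ exactly whenever they are needed, at cost $O(Kd\log m)$, using two registers for running maxima. Lemma A.4 reuses these two registers. Five more hold $W$, $\phi_k$, $a_{k-1}$, $a_k$, and first $\tilde E_h$ and then $w_h$. Since $d,m\le K$, the total cost is
$$O\big(dHK(\Lambda^9+Kd\log m)\big)\le e^{CK}.\qquad∎$$

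## B Proofs for Theorem 3.5

We follow the argument by signed bumps of Yarotsky (2017), and use averaging for the $L^p$ case as in Siegel (2023). To obtain constants independent of $N$, we choose test inputs with few distinct tokens.

Put $\lambda=1/\delta(R,N)$. Since $R\ge4$ and $R=T_N(\lambda)$, we have $1\le\lambda\le R$. For a large constant $\alpha\ge6$, define
$$\rho=\frac{\sqrt D}{8e\alpha\lambda},\qquad\eta=\frac1{200d\alpha\lambda},\qquad\mathrm{dist}(X,Y)=\min_\Pi\|X-Y\Pi\|_2.$$
By concavity, $D^{-1/p}\omega(\rho)/8>\eta$. The *mean output* of a network is the average of its $D$ output entries.

### B.1 Packing and Capacity

**Lemma B.1.** *Let $n=\min\{N,\lceil\lambda^d\rceil\}$. There are $H\ge(\alpha/6)^nR$ inputs with pairwise distance at least $2\rho$. Their columns are constant on the blocks of one partition of $\{1,\dots,N\}$ into at most $n+1$ blocks.*

*Proof.* Write $\mathrm{dist}_1(X,Y)=\min_\Pi\|X-Y\Pi\|_1$. Choose a maximal family in $[0,1]^{d\times n}$ that is $nd/(2e\alpha\lambda)$-separated for $\mathrm{dist}_1$. A $1$-norm ball of this radius has volume at most $(\alpha\lambda)^{-nd}$. The balls around all column permutations of the family cover the cube, so
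$$H\ge(\alpha\lambda)^{nd}/n!\ge(\alpha\lambda^d/n)^n.$$

We have $n\le2\lambda^d$. If $n=N$, then $R\le(3\lambda^d/n)^n$. Otherwise $R\le e^{\lambda^d}\le e^n\le(6\lambda^d/n)^n$. This proves the bound on $H$.

Repeat each token $\lfloor N/n\rfloor$ times and fill the remaining positions with zero tokens. By Kantorovich–Rubinstein duality,
$$\mathrm{dist}_1(X,Y)=\sup_\varphi\sum_l\big(\varphi(x_l)-\varphi(y_l)\big),$$
where $\varphi$ is $1$-Lipschitz in the $1$-norm. The padding cancels, so distances are multiplied by $\lfloor N/n\rfloor\ge N/(2n)$. Finally, $\mathrm{dist}\ge\mathrm{dist}_1/\sqrt D\ge2\rho$. ∎

**Lemma B.2.** *Let $n\ge1$, and take $H$ inputs whose columns are constant on one partition into at most $n+1$ blocks. Suppose that class (a), (b) or (c) contains at least $2^{H/6-1}$ networks such that, for any two of them, one has mean output above $\eta$ and the other below $-\eta$ at one of these inputs. Then $H\le Cn^4R\log\alpha$.*

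*Proof.* We use two published bounds. If a classifier with $P$ real parameters is evaluated by $t$ arithmetic operations and comparisons, its VC dimension is $O(Pt)$. If exponentials are also allowed, it is $O(P^2t^2)$. These are the Goldberg–Jerrum and Karpinski–Macintyre bounds (Anthony and Bartlett, 1999, Theorems 8.4 and 8.14).

Equal tokens remain equal throughout a Transformer. On our inputs, the network can therefore be evaluated on at most $n+1$ tokens with multiplicities, using $t=O(Pn^2r)$ operations. In classes (b) and (c), the sign of the mean output thus has VC dimension at most $V=Cn^4R$. If $H\ge V$, Sauer's lemma gives $2^{H/6-1}\le(eH/V)^V$. Hence $H\le CV$.

For class (a), softmax is $2$-Lipschitz from the maximum norm to the $1$-norm, in every dimension. When weights and states are bounded by $M$, one loop is therefore $(PM)^C$-Lipschitz in both, in the maximum norm. The outputs of two networks in the class differ by at most $(PM)^{Cr}$ times the distance between their weight vectors.

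The given weight vectors are thus $\eta(PM)^{-Cr}$-separated in $[-M,M]^P$. Counting them gives $H\le C(R+P\log(1/\eta))$. Since $d,\lambda\le R$ and $P\log R\le CR$, this is at most $CR\log\alpha$. ∎

### B.2 Proof of Theorem 3.5

Given inputs $X^1,\dots,X^H$ at pairwise distance at least $2\rho$, and signs $s\in\{\pm1\}^H$, define
$$b_s(X)=\frac12\sum_{h=1}^Hs_h\,\omega\big(\sigma(\rho-\mathrm{dist}(X,X^h))\big),\qquad f_s(X)=D^{-1/p}b_s(X)\,\mathbf 1_{d\times N}.\tag{10}$$
The summands are nonzero on disjoint sets. Each has modulus at most $\omega/2$, because $\omega$ is subadditive. At most two of them change between any two inputs, so $f_s\in\mathcal F_\omega$. By Hölder's inequality, the error in the mean output is at most $D^{-1/p}\|\tilde f(X)-f_s(X)\|_p$.

**Uniform error.** Use the inputs of Lemma B.1. Suppose that every $f_s$ is approximated with error below $\omega(\rho)/4$. At $X^h$, the corresponding mean output has sign $s_h$ and magnitude above $\eta$. Lemmas B.1 and B.2 then give
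$$(\alpha/6)^n\le Cn^4\log\alpha.$$
For a sufficiently large absolute $\alpha$, this fails for every $n\ge1$. Some $f_s$ therefore forces error at least $\omega(\rho)/4\ge c\,\omega(\delta(R,N)\sqrt D)$.

**$L^p$ error.** In this part, constants may depend on $N$ and $d$. By a volume argument, $[0,1/2]^{d\times N}$ contains $H\ge c(\alpha\lambda)^D\ge c'\alpha R$ inputs at pairwise distance at least $2\rho$.

Let $U$ be uniform on $[0,\rho/(2\sqrt D)]^{d\times N}$. The cubes traced by $X^h+U$ are disjoint, and their total volume is at least a constant $v>0$ independent of $\alpha$ and $\lambda$. On cube $h$, we have $s_hb_s\ge\omega(\rho)/4$.

Suppose that every $f_s$ has an approximant with $L^p$ error at most $v\,\omega(\rho)/128$. Call $h$ *inaccurate* if the error at $X^h+U$ is at least $\omega(\rho)/8$. By Markov's inequality, the expected fraction of inaccurate indices is at most $1/16$ for each $s$. Some value of $U$ therefore makes this fraction at most $1/8$ for at least $2^{H-1}$ sign vectors.

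A Hamming ball of radius $H/4$ has at most $2^{5H/6}$ points. Among these sign vectors we can thus select at least $2^{H/6-1}$ with pairwise distance above $H/4$. Any two selected vectors differ at an index that is accurate for both.

Lemma B.2, applied to the inputs $X^h+U$ with $n=N$, gives $H\le CR\log\alpha$. This contradicts $H\ge c'\alpha R$ when $\alpha$ is large. ∎

### B.3 Proof of Corollary 3.6

For $f\in\mathcal F_\omega$, the network of Theorem 3.3 has weights at most $16$ and states at most $13N$. Its attention scores are all zero, so softmax and hardmax agree. It therefore belongs to all three classes, which proves the upper bound.

For the lower bound, it suffices to show that $\delta(R,N)\ge c\,\delta(r,N)$. By (4),
$$\delta(\kappa r,N)\ge(2\kappa)^{-1/d}\delta(r,N)\qquad(\kappa\ge1,\ r\ge3).$$
Since $P=O(d^2)$, this settles class (b). Class (c) follows from the same inequality and
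$$\delta(r^2,N)=(1+r^{1/N})^{-1/d}\,\delta(r,N)\ge\delta(r,N)/(2e)\qquad(r\le e^{Nd}).$$

Class (a) is contained in class (c), so only $r>e^{Nd}$ remains. There, (3) gives $\delta(\kappa r,N)\ge\frac12\kappa^{-1/D}\delta(r,N)$. We apply this with $\kappa=P\log_2(16PN)=O(D^3)$. ∎

## C Proof of Theorem 4.1

**Upper bound.** By consistency, the columns of $f_N(0)$ are the same vector for every $N$. Normalize as in Appendix A, with $\epsilon_j=\bar\omega_f(2^{-j}\sqrt d)$.

Lemma A.5 remains valid when $X$ and $Y$ have different lengths $N$ and $N'$. To see this, repeat both sequences to length $NN'$, and choose a copy of each coupled token uniformly and independently. The norm $\|\cdot\|_*$ is unchanged by repetition, so consistency gives the same conclusion.

In Lemma A.3, choose the maximal family of references among inputs of all lengths. The bound $H\le e^{CK}$ still holds, and no instruction of that program depends on $N$. Use this program at every stage, and take $T_j=T_\infty(C_02^j)$. The argument of Section A.1 now applies with $\delta=(\ln r)^{-1/d}$.

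**Lower bound.** Take $R=P^4r^2$, $N=\lceil\ln R\rceil$ and $\omega(t)=N^{1/p}\omega_0(t/\sqrt N)$. Theorem 3.5(c) provides a hard target of the form (10).

At length $N$, we have $\mathrm{dist}(X,Y)=\sqrt N\,W_2(\mu_X,\mu_Y)$, where $W_2$ is the quadratic Wasserstein distance. Use the right side to define $b_s$ for inputs of any length, and keep the factor $(Nd)^{-1/p}$ in (10) fixed. The resulting family is consistent.

At any length $N'$, we have $W_2(\mu_X,\mu_Y)\le\|X-Y\|_2/\sqrt{N'}$. The family therefore satisfies $\bar\omega_f\le\omega_0$. Finally, (3) gives $\delta(R,N)\ge c(\ln(Pr))^{-1/d}$, which proves the bound. ∎

## D Discussion

**Untied layers and timestep encoding.** The proof of Theorem 3.5(c) uses only the numbers of parameters and operations. It therefore also covers $r$ untied layers, and the per-loop scaling vectors proposed by Xu and Sato (2025). If such a model has at most $r^k$ parameters and $r\le e^{Nd}$, then (3) shows that its worst-case resolution improves on ours by at most a factor depending on $k$. For long sequences, weight tying thus costs only a constant factor in worst-case accuracy. This does not bear on the training gains that Xu and Sato observed with timestep encoding.

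**The role of attention.** Our block uses attention only to average one coordinate over the tokens. In the cases covered by Corollary 3.6, input-dependent attention scores cannot improve the worst-case rate by more than a constant factor.
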